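# Knowledge Distillation: A Short Proof That Bad Models Make Good Role Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaplun, Malach, Nakkiran and Shalev-Shwartz (2022) proved that models which reproduce their label noise can be distilled into a student close to the Bayes optimal classifier. The student's data may be labeled by the majority vote of a pool of teachers, or by a random member of the pool. We give one short proof for both schemes, under the original hypotheses and with no loss in any parameter. The idea is to measure the margin of the pseudo-labels against the true Bayes classifier and let it be negative. The student's error then obeys one pointwise inequality for every pool, good or bad, and it only remains to take expectations. The same inequality relaxes the total variation accuracy that random labeling requires of a sampler, from order $\epsilon\gamma^2$ to the optimal order $\epsilon\gamma$. Here $\epsilon$ is the target error and $\gamma$ is the margin.

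**Keywords:** Knowledge Distillation, Conditional Samplers, Label Noise

## 1. Introduction

A network that interpolates noisy data often makes the same kind of mistakes at test time as its training labels do (Nakkiran and Bansal, 2020). It acts as a *conditional sampler*: its prediction at $x$ resembles a draw from the label distribution at $x$. For example, if one training label in five is flipped, a perfect sampler is wrong on one test point in five. Yet independently trained samplers err independently at each point, so a pool of them knows much more than any one member.

The main result of Kaplun et al. (2022) is that a single student can extract this knowledge. The pool labels fresh inputs, the student minimizes its empirical error on these *pseudo-labels*, and the outcome is close to the Bayes optimal classifier $f^*$. This remains true when each input is labeled by one random teacher, although the pseudo-labels may then be as noisy as the original data.

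Their proof for random labeling combines the VC bound for the student with six steps:

1. Hoeffding's inequality controls the vote at a fixed input.
2. Markov's inequality shows that most pools are good on most inputs.
3. For a good pool, the majority vote is identified as the Bayes classifier of the pseudo-labels, and its margin and error are bounded.
4. A margin lemma converts the student's excess risk into disagreement with the majority vote.
5. Two triangle inequalities pass from $f^*$ to the majority vote and back.
6. The failure probabilities of the pool and of the student are added to the error.

Majority labeling has a separate proof.

We keep the first step and the VC bound, and replace steps 2–6 by the inequality

$$\theta\,\mathbf 1\{h(x)\ne f^*(x)\}\;\le\;u(x)\,\mathbf 1\{h(x)\ne f^*(x)\}+(\theta-u(x))_+ , \tag{1}$$

where $t_+=\max\{t,0\}$. It holds for all real $\theta$ and $u(x)$. We take $u(x)$ to be $f^*(x)$ times the mean pseudo-label at $x$. The left side then averages to $\theta$ times the error we want to bound. The first term on the right averages to the excess pseudo-label risk of $h$ over $f^*$, which the student keeps small. The last term does not involve the student.

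### 1.1 Our Contributions

**One Proof for Both Schemes (Sections 3.1–3.3).** We prove the distillation theorems of Kaplun et al. (2022) for majority labeling and for random labeling, together with their ensemble theorem. The argument uses only two outside results, Hoeffding's inequality and the textbook VC bound. The original proof uses both as well. For random labeling, the required number of teachers falls from $128\gamma^{-2}\log\frac{36}{\epsilon\gamma}$ to $16\gamma^{-2}\log\frac{54}{\epsilon\gamma}$.

**A Sharper Bound for Samplers (Section 3.4).** A second use of (1) shows that total variation $\epsilon\gamma/12$ and $8\gamma^{-2}\log(3/\epsilon)$ samplers suffice for random labeling. The original theorems require total variation $\epsilon\gamma^2/216$. This addition is not needed for the main proof.

### 1.2 Related Work

**Knowledge Distillation.** Distillation was popularized by Hinton et al. (2015). The definitions and algorithms below, and Theorems 4, 6 and 7 up to the improvements noted, are due to Kaplun et al. (2022). So is the idea of applying Hoeffding's inequality at each input where the teachers have a margin. We know of no proof other than theirs, and our comparisons refer to their March 2022 arXiv version. We do not revisit their results on which algorithms are samplers.

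Urner et al. (2011) analyzed training a student on the labels of an accurate but expensive predictor, and Altabaa et al. (2026) use a similar step to compress an ensemble. For majority labeling, our Lemma 5 reduces to that familiar argument. The closest bound in form to Lemma 5 is that of Cotter et al. (2021). It charges the student for the $L^1$ distance between the teacher and a margin-preserving transform of the true class probabilities. Lemma 5 charges for a one-sided shortfall in margin.

**Learning with Noise.** The margin assumption is the bounded noise condition of Massart and Nédélec (2006). Writing excess risk as an integral over the disagreement region is classical (Devroye et al., 1996, Chapter 2), as is thresholding the integrand (see Boucheron et al., 2005, Section 5). The margin lemma of Kaplun et al. is an instance of this, and (1) is a signed variant of the same device. What shortens the proof is using it with a reference classifier that need not be Bayes optimal for the student's data.

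## 2. Learning from Samplers and Teachers

Let $\mathcal D$ be a distribution on $\mathcal X\times\{\pm1\}$ with marginal $\mathcal D_{\mathcal X}$. For any distribution $Q$ on this space, write $L_Q(h)=\mathbb P_Q[h(x)\ne y]$. Its Bayes classifier $f^*_Q(x)$ is the sign of $\mathbb E_Q[y\mid x]$. We abbreviate $f^*=f^*_{\mathcal D}$. The goal is a small *clean error*

$$L_{\mathcal D^*}(h)=\mathbb P_x[h(x)\ne f^*(x)].$$

Throughout, $x\sim\mathcal D_{\mathcal X}$ is independent of all training data, ties are broken arbitrarily, and logarithms are natural. We make the usual measurability assumptions.

The *margin* of $Q$ at level $\delta$ is

$$\gamma_\delta(Q)=\sup\big\{t\ge0:\ \mathbb P_Q\big[\,|\mathbb E_Q[y\mid x]|<t\,\big]\le\delta\big\},\qquad \gamma(Q)=\gamma_0(Q).$$

By continuity of measure, the inequality inside the braces holds for every $t\le\gamma_\delta(Q)$. We fix $\gamma$ with $0<\gamma\le\gamma(\mathcal D)$, so in particular $\gamma\le1$. For a class $\mathcal H$ of classifiers, $\mathcal D\in\mathcal P(\mathcal H,\gamma)$ means that $\gamma(\mathcal D)\ge\gamma$ and $f^*\in\mathcal H$. We write $\mathrm{ERM}_{\mathcal H}(S)$ for any minimizer over $\mathcal H$ of the empirical error on $S$.

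We use two standard facts.

**Hoeffding's inequality** (Hoeffding, 1963). If $v$ is the average of $k$ independent variables with values in $[-1,1]$, then $\mathbb P[v\le\mathbb Ev-t]\le e^{-kt^2/2}$ for all $t\ge0$.

**The VC bound** (Boucheron et al., 2005, Section 3). There is a universal constant $c$ such that, for every class $\mathcal H$ of VC dimension $d<\infty$, every distribution $Q$ and every $n\ge1$,

$$\mathbb E_{S\sim Q^n}L_Q(\mathrm{ERM}_{\mathcal H}(S))\le\inf_{h\in\mathcal H}L_Q(h)+c\sqrt{d/n}.$$

This is the expectation form of the result that Kaplun et al. invoke, Theorem 6.8 of Shalev-Shwartz and Ben-David (2014). We set $C=256c^2$.

### 2.1 Samplers

A learning algorithm $\mathcal A$ maps a sample $S$ to a classifier $\mathcal A(S)$. Let $\mathcal A(\mathcal D^m)$ be the law of $(x,\mathcal A(S)(x))$ when $S\sim\mathcal D^m$.

**Definition 1.** $\mathcal A$ is a **sampler** for $\mathcal D$ with sample complexity $\widetilde m(\cdot)$ if $\mathrm{TV}(\mathcal A(\mathcal D^m),\mathcal D)\le\delta$ for all $\delta\in(0,1)$ and $m\ge\widetilde m(\delta)$.

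We define the *signed margins* of the algorithm and of the data by

$$\mu(x)=f^*(x)\,\mathbb E_{S\sim\mathcal D^m}[\mathcal A(S)(x)],\qquad \mu_{\mathcal D}(x)=f^*(x)\,\mathbb E_{\mathcal D}[y\mid x].$$

Almost surely $\mu_{\mathcal D}(x)\ge\gamma$. The two distributions have the same input marginal and binary labels, so

$$\mathbb E_x|\mu(x)-\mu_{\mathcal D}(x)|=2\,\mathrm{TV}(\mathcal A(\mathcal D^m),\mathcal D). \tag{2}$$

### 2.2 Teachers

**Definition 2.** $\mathcal A$ is a **teacher** for $\mathcal D$ with sample complexity $\widetilde m(\cdot,\cdot)$ if, for all $\delta,\tau\in(0,1)$ and $m\ge\widetilde m(\delta,\tau)$,

$$L_{\mathcal D^*}\big(f^*_{\mathcal A(\mathcal D^m)}\big)\le\delta\qquad\text{and}\qquad\gamma_\delta(\mathcal A(\mathcal D^m))\ge\gamma(\mathcal D)-\tau .$$

The main proof needs only one consequence of these definitions, which is checked in Appendix A.

**Lemma 3.** *Suppose that $\mathcal A$ is a teacher and $m\ge\widetilde m(\delta,\gamma/2)$, or that $\mathrm{TV}(\mathcal A(\mathcal D^m),\mathcal D)\le\delta\gamma/2$. Then $\mathbb P_x[\mu(x)<\gamma/2]\le2\delta$.*

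## 3. Distillation from Teachers

Draw independent samples $S_1,\dots,S_k\sim\mathcal D^m$ and let $h_i=\mathcal A(S_i)$. We call $(h_1,\dots,h_k)$ the *pool*, and define its signed vote by

$$v(x)=\frac1k\sum_{i=1}^kf^*(x)h_i(x).$$

This section states the guarantees for three ways of using the pool. Appendix B proves them together. An expectation without a subscript is over all sources of randomness.

### 3.1 Ensembles of Teachers

Let $h_{\rm ens}$ be the majority vote of the pool.

**Theorem 4.** *Let $\mathcal A$ be a teacher for $\mathcal D$ with sample complexity $\widetilde m$, and let $\epsilon\in(0,1)$. If*

$$m\ge\widetilde m\Big(\frac\epsilon3,\frac\gamma2\Big),\qquad k\ge\frac{16\log(3/\epsilon)}{\gamma^2},$$

*then $\mathbb E\,L_{\mathcal D^*}(h_{\rm ens})\le\epsilon$.*

The reason is that $v(x)$ concentrates around $\mu(x)$, which makes $v(x)<\gamma/8$ unlikely. The same event controls both students below.

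### 3.2 Distillation from Ensembles

A student receives $m'$ fresh inputs from $\mathcal D_{\mathcal X}$, each with a pseudo-label, and runs $\mathrm{ERM}_{\mathcal H}$ on them. In **Ensemble-Pseudo-Labeling (EPL)**, the label of $x$ is $h_{\rm ens}(x)$. The next lemma is the averaged form of (1). It applies to any labeling rule and assumes nothing about the quality of the pool.

**Lemma 5.** *Let $f^*\in\mathcal H$ and $\mathrm{VC}(\mathcal H)=d<\infty$. Suppose that, given the pool, the student's $m'$ examples are i.i.d. from a distribution $Q$ with marginal $\mathcal D_{\mathcal X}$. Put $u(x)=f^*(x)\,\mathbb E_Q[y\mid x]$, where $Q$ and $u$ may depend on the pool. Then for every $\theta>0$, the student $h$ satisfies*

$$\theta\,\mathbb E\,L_{\mathcal D^*}(h)\le c\sqrt{d/m'}+\mathbb E\,(\theta-u(x))_+ .$$

For EPL we have $u=f^*h_{\rm ens}$, and the choice $\theta=1$ gives the following.

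**Theorem 6.** *Let $\mathrm{VC}(\mathcal H)=d<\infty$ and $\mathcal D\in\mathcal P(\mathcal H,\gamma)$. Let $\mathcal A$ be a teacher for $\mathcal D$ with sample complexity $\widetilde m$, and let $\epsilon\in(0,1)$. If*

$$m\ge\widetilde m\Big(\frac\epsilon{12},\frac\gamma2\Big),\qquad k\ge\frac{16\log(12/\epsilon)}{\gamma^2},\qquad m'\ge\frac{Cd}{\epsilon^2},$$

*then the EPL student satisfies $\mathbb E\,L_{\mathcal D^*}(h)\le\epsilon$.*

The conditions on $m$ and $k$ are the original ones. The original condition on $m'$ has $d+\log(1/\epsilon)$ in place of $d$.

### 3.3 Distillation from Random Teachers

In **Random-Pseudo-Labeling (RPL)**, the label of $x$ is $h_i(x)$, with an independent uniform index $i\in\{1,\dots,k\}$ for each example. Now $u=v$, and we choose $\theta=\gamma/8$.

**Theorem 7.** *Let $\mathcal H,\mathcal D,\mathcal A$ and $\epsilon$ be as in Theorem 6. If*

$$m\ge\widetilde m\Big(\frac{\epsilon\gamma}{54},\frac\gamma2\Big),\qquad k\ge\frac{16}{\gamma^2}\log\frac{54}{\epsilon\gamma},\qquad m'\ge\frac{Cd}{\epsilon^2\gamma^2},$$

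*then the RPL student satisfies $\mathbb E\,L_{\mathcal D^*}(h)\le\epsilon$.*

The condition on $m$ is the original one. The original condition on $m'$ has $d+\log\frac1{\epsilon\gamma}$ in place of $d$. The original condition $k\ge128\gamma^{-2}\log\frac{36}{\epsilon\gamma}$ implies ours, since $(36/s)^8\ge54/s$ for $0<s\le1$. Thus Theorems 4, 6 and 7 contain the three theorems of Section 3 of Kaplun et al. (2022).

### 3.4 Distillation from Samplers

Each theorem above has a hypothesis of the form $m\ge\widetilde m(\delta,\gamma/2)$, and uses the teacher property only through Lemma 3. All three therefore hold for **samplers**, once the total variation distance is at most $\delta\gamma/2$. The original conversion from samplers to teachers asks for $\delta\gamma/4$, which for RPL is $\epsilon\gamma^2/216$.

We can save a factor of order $\gamma$ by inserting (2) directly into Lemma 5.

**Theorem 8.** *Let $\mathrm{VC}(\mathcal H)=d<\infty$, $\mathcal D\in\mathcal P(\mathcal H,\gamma)$ and $\epsilon\in(0,1)$. If*

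$$\mathrm{TV}(\mathcal A(\mathcal D^m),\mathcal D)\le\frac{\epsilon\gamma}{12},\qquad k\ge\frac{8\log(3/\epsilon)}{\gamma^2},\qquad m'\ge\frac{Cd}{\epsilon^2\gamma^2},$$

*then the RPL student satisfies $\mathbb E\,L_{\mathcal D^*}(h)\le\epsilon$.*

The order $\epsilon\gamma$ cannot be relaxed. For $\epsilon<1/2$, take two inputs $a,b$, where $b$ has mass $2\epsilon$. Let $\mathbb E_{\mathcal D}[y\mid x]=\gamma$ at both, and let $\mathcal H$ contain all four classifiers. With $m=1$, let $\mathcal A$ predict its training label at $a$ and the opposite label at $b$. The total variation distance is $2\epsilon\gamma$, while $\mu(a)=\gamma$ and $\mu(b)=-\gamma$. By the law of large numbers, the student's expected clean error tends to $2\epsilon$ as $k,m'\to\infty$.

## References

- A. Altabaa, J. Lafferty and O. Montasser. Optimal autoregressive chain-of-thought learning via bagging. arXiv:2611.21597, 2026.
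- S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.
- A. Cotter, A. K. Menon, H. Narasimhan, A. S. Rawat, S. J. Reddi and Y. Zhou. Distilling double descent. arXiv:2102.06849, 2021.
- L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
- G. Hinton, O. Vinyals and J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
- G. Kaplun, E. Malach, P. Nakkiran and S. Shalev-Shwartz. Knowledge distillation: bad models can be good role models. *NeurIPS*, 2022. arXiv:2203.14649.
- P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 34(5):2326–2366, 2006.
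- P. Nakkiran and Y. Bansal. Distributional generalization: a new kind of generalization. arXiv:2009.08092, 2020.
- S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.
- R. Urner, S. Shalev-Shwartz and S. Ben-David. Access to unlabeled data can speed up prediction time. *ICML*, 2011.

## Appendix A. Proofs for Section 2

**Proof of Lemma 3.** Wherever $f^*_{\mathcal A(\mathcal D^m)}$ agrees with $f^*$, we have $\mu=|\mu|$. So $\mu(x)<\gamma/2$ forces either a disagreement at $x$ or $|\mu(x)|<\gamma/2$. For a teacher, each of these has probability at most $\delta$, by the two conditions of Definition 2 and $\gamma(\mathcal D)-\gamma/2\ge\gamma/2$.

Under the total variation hypothesis, note that $\mu(x)<\gamma/2$ almost surely forces $|\mu(x)-\mu_{\mathcal D}(x)|>\gamma/2$. By (2) and Markov's inequality, this has probability at most $\delta\gamma/(\gamma/2)=2\delta$. ∎

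## Appendix B. Proofs for Section 3

Write $\rho=c\sqrt{d/m'}$.

**Proof of Lemma 5.** Fix the pool. For any classifier $h$ and label $y\in\{\pm1\}$,

$$\mathbf 1\{h(x)\ne y\}-\mathbf 1\{f^*(x)\ne y\}=y f^*(x)\,\mathbf 1\{h(x)\ne f^*(x)\}.$$

Hence $L_Q(h)-L_Q(f^*)=\mathbb E_x[u(x)\mathbf 1\{h(x)\ne f^*(x)\}]$, and averaging (1) over $x$ gives

$$\theta\,L_{\mathcal D^*}(h)\le\big(L_Q(h)-L_Q(f^*)\big)+\mathbb E_x(\theta-u(x))_+ .$$

Let $h$ be the student and average over its sample. Since $f^*\in\mathcal H$, the VC bound shows that the difference of risks has mean at most $\rho$. Finally, average over the pool. ∎

**Proof of Theorems 4, 6 and 7.** Let $\delta$ be $\epsilon/3$, $\epsilon/12$ and $\epsilon\gamma/54$, respectively. In each case the hypotheses read $m\ge\widetilde m(\delta,\gamma/2)$ and $k\ge16\gamma^{-2}\log(1/\delta)$.

Let $B$ be the event $\{v(x)<\gamma/8\}$, over the joint draw of the pool and $x$. For fixed $x$, the vote $v(x)$ is an average of $k$ independent signs of mean $\mu(x)$. If $\mu(x)\ge\gamma/2$, Hoeffding's inequality gives

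$$\mathbb P[B\mid x]\le e^{-k(3\gamma/8)^2/2}\le e^{-k\gamma^2/16}\le\delta .$$

By Lemma 3, the remaining inputs have mass at most $2\delta$. Therefore $\mathbb P[B]\le3\delta$.

*Theorem 4.* Outside $B$ we have $h_{\rm ens}(x)=f^*(x)$, so $\mathbb E\,L_{\mathcal D^*}(h_{\rm ens})\le3\delta=\epsilon$.

*Theorem 6.* Here $u=f^*h_{\rm ens}$, so $(1-u)_+\le2\cdot\mathbf 1_B$. The condition on $m'$ gives $\rho\le\epsilon/16$. By Lemma 5 with $\theta=1$,

$$\mathbb E\,L_{\mathcal D^*}(h)\le\rho+6\delta\le\epsilon .$$

*Theorem 7.* Here $u=v\ge-1$, so $(\gamma/8-u)_+\le\frac98\mathbf 1_B$. The condition on $m'$ gives $\rho\le\epsilon\gamma/16$. By Lemma 5 with $\theta=\gamma/8$,

$$\mathbb E\,L_{\mathcal D^*}(h)\le\frac{8\rho+27\delta}{\gamma}\le\frac\epsilon2+\frac\epsilon2=\epsilon .\qquad∎$$

**Proof of Theorem 8.** Since $\mu_{\mathcal D}\ge\gamma$ almost surely,

$$(\gamma/2-v)_+\le|\mu_{\mathcal D}-\mu|+(\mu-v-\gamma/2)_+ .$$

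By (2), the first term on the right has mean at most $\epsilon\gamma/6$. For fixed $x$, Hoeffding's inequality bounds the mean of the second by

$$\int_{\gamma/2}^\infty e^{-kt^2/2}\,dt\le\int_{\gamma/2}^\infty\frac{2t}{\gamma}\,e^{-kt^2/2}\,dt=\frac{2}{k\gamma}\,e^{-k\gamma^2/8}\le\frac{\epsilon\gamma}{6}.$$

The last step uses $k\gamma^2\ge8\log(3/\epsilon)\ge4$. Also $\rho\le\epsilon\gamma/6$. Lemma 5 with $u=v$ and $\theta=\gamma/2$ now gives $\frac\gamma2\,\mathbb E\,L_{\mathcal D^*}(h)\le\frac{\epsilon\gamma}{2}$. ∎
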